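# The minimax radius of confidence sets for communities below the Kesten–Stigum threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the planted bi-section model with two communities of $n$ vertices and edge probabilities $p_n\sim a/n$, $q_n\sim b/n$, where $a,b>0$. If $\lambda=(a-b)^2/(a+b)<1$, we show that the smallest radius, in pair exchanges, of a confidence ball of level $1-\alpha$ is $n/2-(z_\alpha+o(1))\sqrt{nv_n/8}$. Here $z_\alpha$ is a normal quantile, and $v_n$ is a bounded sequence obtained by maximizing an explicit quadratic form over bi-sections. Ignoring the data gives the same formula with $v_n=1$, so no estimator has an overlap with the truth of larger order than a random guess. The proof rests on a Gaussian approximation of the posterior that holds simultaneously for all linear statistics with bounded coefficients. For $\lambda<1+e^{-2(a+b)}/24$ and a uniformly drawn truth, we also show that asymptotically consistent confidence sets have exactly the diameter of the whole parameter space, with high probability.

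## 1 Uncertainty quantification when communities cannot be detected

In the planted bi-section model, $2n$ vertices are divided into two unobserved communities of equal size. Edges occur independently, with probability $p_n$ inside a community and $q_n$ across. The distance between two community assignments is the least number of pair exchanges that turns one into the other, and it never exceeds $n/2$. Throughout this paper expected degrees are bounded:
$$np_n\to a,\qquad nq_n\to b,\qquad 0<a,b<\infty. \tag{1}$$
We write $d=a+b$, $\epsilon=(a-b)/(a+b)$ and $\lambda=d\epsilon^2$. As predicted by Decelle et al. (2011), estimators that stay correlated with the truth exist if $\lambda>1$ (Massoulié, 2014; Mossel, Neeman and Sly, 2018), and not if $\lambda\le1$ (Mossel, Neeman and Sly, 2015). The value $\lambda=1$ is the Kesten–Stigum threshold.

A confidence set can be valid even when estimation fails. Kleijn and van Waaij (2018) obtain such sets by enlarging Bayesian credible sets. Their theorem 4.2 bounds the diameter when the posterior concentrates. Their proposition 4.3 and theorem 4.5 give coverage without concentration, the latter with $p_n-q_n=o(1/n)$, but give no bound on size. Extensions to unknown numbers and sizes of communities (van Waaij and Kleijn, 2020; Kleijn and van Waaij, 2021) also give sufficient conditions. We ask how small a radius or diameter any method can achieve when the posterior does not concentrate.

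Below the threshold, impossibility of estimation gives a radius $n/2-o(n)$. Second moment calculations (Mossel, Neeman and Sly, 2015; Banks et al., 2016) show that two posterior draws have overlap $O(\sqrt n)$. For an arbitrary estimator, Cauchy–Schwarz turns this into $O(n^{3/4})$, and we know of no better published bound for the whole range $\lambda<1$. The difficulty is that an estimator chooses among exponentially many directions after seeing the graph.

In the dense Sherrington–Kirkpatrick model, this difficulty is resolved by bounds on the operator norm of the covariance matrix (El Alaoui and Gaitonde, 2024; Brennecke et al., 2024). Under (1), even the centred adjacency matrix has unbounded operator norm. Covariance bounds for sparse block models are available at small enough signal strength (Liu et al., 2024).

Our first goal is the exact second-order behaviour of the minimax radius. Under (1), for every $\lambda<1$ and every confidence level $1-\alpha\in(0,1)$, it is
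$$k_n^*(\alpha)=\frac n2-\bigl(z_\alpha+o(1)\bigr)\sqrt{\frac{nv_n}8},\qquad \frac1{1-\lambda}\le\liminf v_n\le\limsup v_n<\infty. \tag{2}$$
Here $z_\alpha$ is the $\alpha$-quantile of the modulus of a standard normal variable, and $v_n$ is defined in section 2.2. A smallest credible ball attains this radius asymptotically, without enlargement. If $p_n-q_n=o(1/n)$, then $v_n\to1$, which is the value obtained without data.

Our second goal concerns the diameter. Under (1), if $\lambda<1+e^{-2d}/24$ and the truth is uniformly distributed, asymptotically consistent confidence sets have diameter exactly $\lfloor n/2\rfloor$ with high probability. For $d>1$ this range extends beyond the Kesten–Stigum threshold.

Section 2 introduces the model and proves a bound for sums over paths, which is the main technical step. Section 3 derives the Gaussian approximation of the posterior, section 4 applies it to confidence sets, and section 5 discusses limitations. Appendix A lists conventions and the results quoted in proofs.

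## 2 The planted bi-section model, likelihoods and paths

### 2.1 The model and confidence balls

Put $N=2n$ and $\Sigma_n=\{x\in\{\pm1\}^N:\sum_ix_i=0\}$. The parameter space $\Theta_n$ is $\Sigma_n$ with $x$ and $-x$ identified, and we work with representatives. For any $\sigma\in\{\pm1\}^N$, let $P_\sigma$ be the law of the graph $X$ whose edges $X_{ij}$ are independent, with probability $p_n$ if $\sigma_i=\sigma_j$ and $q_n$ otherwise.

The pair-exchange metric is $k(x,\theta)=n/2-|x\cdot\theta|/4$. With $\xi_x(\theta)=x\cdot\theta/\sqrt N$,
$$k(x,\theta)\le n/2-t\sqrt{n/8}\quad\Longleftrightarrow\quad|\xi_x(\theta)|\ge t. \tag{3}$$
The radius $\operatorname{rad}(\mathcal C)$ of $\mathcal C\subset\Theta_n$ is the smallest radius of a ball containing it.

**Definition 2.1.** The minimax radius $k_n^*(\alpha)$ is the least integer $k$ for which some, possibly randomized, estimator satisfies $P_\theta(k(\hat\theta,\theta)\le k)\ge1-\alpha$ for all $\theta$. Confidence sets $\mathcal C_n$ are *asymptotically consistent* if $\min_\theta P_\theta(\theta\in\mathcal C_n)\to1$.

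Let $\mathbb P$ be the joint law of $\theta$, uniform on $\Sigma_n$, and $X\sim P_\theta$. Let $\Pi(\cdot|X)$ be the posterior. A function of $(\theta,X)$ that is invariant under relabelling of the vertices has the same law under $\mathbb P$ as for every fixed $\theta=\theta_0$.

### 2.2 Likelihoods and path matrices

Let $Q$ be the Erdős–Rényi law with edge probability $\bar p=(p_n+q_n)/2$, and let $E$ denote expectation under $Q$. Put $W_{ij}=X_{ij}-\bar p$ for $i\ne j$, $W_{ii}=0$, and
$$\epsilon_n=\frac{p_n-q_n}{2\bar p(1-\bar p)}\to\epsilon.$$
For a set $\Gamma$ of edges of the complete graph, $\partial\Gamma$ is its set of vertices of odd degree. Write $W^\Gamma=\prod_{e\in\Gamma}W_e$ and $x^S=\prod_{i\in S}x_i$. Then
$$L_\sigma:=\frac{dP_\sigma}{dQ}=\prod_{i<j}(1+\epsilon_nW_{ij}\sigma_i\sigma_j)=\sum_\Gamma\epsilon_n^{|\Gamma|}W^\Gamma\sigma^{\partial\Gamma}. \tag{4}$$
Such expansions were used by Aizenman, Lebowitz and Ruelle (1987) for spin glasses and by Hopkins and Steurer (2017) for block models.

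Inner products, norms and traces are normalized: $\langle x,y\rangle=x\cdot y/N$, $\|x\|_\nu^\nu=N^{-1}\sum_i|x_i|^\nu$ and $\operatorname{tr}=N^{-1}\operatorname{Tr}$. Paths are always self-avoiding. Let $T_0$ be the identity. For $\ell\ge1$, let $T_\ell(i,j)$ be the sum of $W^\Gamma$ over all paths $\Gamma$ of length $\ell$ from $i$ to $j$ in the complete graph. With $\mathbf 1$ the all-ones vector, define
$$G=\sum_{\ell\ge0}\epsilon_n^\ell T_\ell,\qquad g(x,y)=\langle x,Gy\rangle,\qquad V(x)=g(x,x)-g(x,\mathbf 1)^2. \tag{5}$$
The number $v_n$ in (2) is a median of $V^*=\max_{x\in\Sigma_n}V(x)$ under $Q$.

### 2.3 Moment bounds

Fix any $D>\max(d,1)$. For large $n$,
$$|W_e|\le1,\qquad EW_e=0,\qquad E|W_e|\le2D/N,\qquad EW_e^2\le D/N. \tag{6}$$

An edge set with $2r$ odd vertices is an edge-disjoint union of $r$ paths and some cycles. For $0<z<1$, the sum of $(z/N)^{|\Gamma|}$ over such sets is therefore at most $(Nz/(1-z))^r\exp(\sum_{j\ge3}z^j)$. Taking $z=e^{-\eta}$ gives, for fixed $r\ge0$ and $\eta>0$,
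$$\#\{\Gamma:|\Gamma|=m,\ |\partial\Gamma|=2r\}\le Ce^{\eta m}N^{m+r}. \tag{7}$$

We also need to count overlapping edge sets. An *$s$-configuration* consists of a list of at most $s$ edge sets and a list of at most $s$ marked vertices of their union $U$. Every vertex that has odd degree in one of the listed sets must be marked. Write $|U|$ for the number of edges of $U$, and $\chi(U)$ for its number of vertices minus $|U|$. Note that $\chi(U)$ is at most the number of components of $U$ that are trees.

**Lemma 2.2.** *Fix integers $s\ge1$ and $0\le j\le s$. For large $n$ and $1\le m\le\log^3N$, the sum of $N^{-|U|}$ over all $s$-configurations with $|U|\le m$ and $\chi(U)\le j$ is at most $e^{C\sqrt m}N^j$.*

*Proof.* Fix the value $\chi$ of $\chi(U)$. Call a vertex of $U$ special if it is marked or its degree is not two. Leaves are marked and $\sum(\deg-2)=-2\chi$, so at most $s-2\chi$ vertices have degree three or more. In particular $\chi\le s/2$.

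The graph $U$ consists of chains of edges between special vertices (possibly equal), and cycles without special vertices. The number of chains is the number of special vertices minus $\chi$. Both numbers are at most $y=3(s-\chi)$, and $s\le y\le3(s+m)$. The two edges at a non-special vertex belong to the same listed sets. So each chain or cycle has one of at most $2^s$ membership patterns.

Up to relabelling of vertices, a configuration is determined by two pieces of data:

- the lengths of the lists, the positions of the marks, and the ends, length and pattern of each chain, which leave at most $(Cm)^{Cy}$ choices;
- for each pattern, the lengths of the cycles. These form partitions of integers at most $m$, which leave at most $e^{C\sqrt m}$ choices.

Each class has at most $N^{|U|+\chi}$ members. The sum is thus at most $e^{C\sqrt m}\sum_{\chi\le j}N^\chi(Cm)^{3C(s-\chi)}$. This geometric series is dominated by its term $\chi=j$. ∎

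Let $R_m(i)$ be the sum of $|W^\Gamma|$ over paths of length $m$ starting at $i$.

Two $r$-element vertex sets $I,J$ *split* $\Gamma$ if $\partial\Gamma$ is their disjoint union and every component of $\Gamma$ contains as many vertices of $I$ as of $J$. A *split matrix of type $(r,m)$* is indexed by $r$-element sets and has entries $H(I,J)=\sum c_\Gamma W^\Gamma$. The sum runs over the $\Gamma$ with $m$ edges that are split by $I,J$, and the $c_\Gamma\in[-1,1]$ are non-random. For example, $T_m$ is a split matrix of type $(1,m)$.

The next lemma adapts the trace method of Massoulié (2014, proposition 3.1).

**Lemma 2.3.** *Fix integers $r,\nu\ge1$ and $c,\eta>0$. For large $n$ and every split matrix $H$ of type $(r,m)$:*

1. *$E\|R_m\|_\nu^\nu\le e^{C\sqrt m}(2D)^{\nu m}$, if $1\le m\le\log^2N$;*
2. *$E\operatorname{Tr}(HH^{\mathsf T})^\nu\le e^{C\sqrt m}N^rD^{\nu m}$, if $1\le m\le\log^2N$;*
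3. *$E\|H\|_{\rm op}\le Ce^{\eta m}D^{m/2}$, if $m>c\log N$.*

*Proof.* 1. A term of $\sum_iR_m(i)^\nu$ consists of $\nu$ paths with a common starting point. Their union is connected, so $\chi(U)\le1$. By (6), the term has expectation at most $(2D)^{\nu m}N^{-|U|}$. Apply lemma 2.2.

2. A term of the trace consists of sets $I_1,\dots,I_{2\nu}$ and $\Gamma_1,\dots,\Gamma_{2\nu}$, where $I_t,I_{t+1}$ split $\Gamma_t$ (cyclically). Mark the vertices of all $I_t$. The expectation vanishes unless every edge of $U$ occurs at least twice. In that case $|U|\le\nu m$, and the expectation has modulus at most $D^{\nu m}N^{-|U|}$.

Each component of $U$ contains the same number of vertices from every $I_t$. Hence at most $r$ components contain marks. The others have no leaves, so $\chi(U)\le r$. Apply lemma 2.2.

3. For $m\le\log^2N$, use part 2 with $\nu\ge r/(c\eta)$, so that $N^{r/(2\nu)}\le e^{\eta m/2}$. For larger $m$, orthogonality of the $W^\Gamma$ and (7) give $E\operatorname{Tr}HH^{\mathsf T}\le Ce^{\eta m}N^rD^m$, and $N^r\le e^{\eta m}$. ∎

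### 2.4 A bound for paths of every length

For short paths, operator norm bounds lose a factor that grows with $n$. It is $n^\eta$ in Massoulié (2014), and a power of $\log n$ in the non-backtracking analogue of Bordenave, Lelarge and Massoulié (2018). Banks, Mohanty and Raghavendra (2021) remove this factor at suitable fixed lengths by deleting atypical vertices. To sum the series (5), we need a bound without such a factor for all lengths together.

For $M\ge1$, define the norm
$$[A]_M=\max\bigl\{\langle x,Ay\rangle:\ \|x\|_2,\|y\|_2\le1,\ \|x\|_\infty,\|y\|_\infty\le M\bigr\}.$$
So $[A]_1$ is a maximum over $x,y\in[-1,1]^N$. Let $R_A(i)=\sum_j|A_{ij}|$. For symmetric $A$, the inequality $2|x_iy_j|\le x_i^2+y_j^2$ and Hölder's inequality give
$$[A]_M\le M^{2/\nu}\|R_A\|_\nu. \tag{8}$$

The following lemma plays the role of Chevet's inequality for Gaussian matrices. Its right-hand side contains the sum of the norms of $A$ and $B$, where a direct estimate would give their product.

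**Lemma 2.4.** *Let $A,B$ be non-random symmetric matrices. Let $W'$ equal $W$ on a non-random set of pairs, and zero elsewhere. For $M'\ge M\ge1$, $\kappa\ge1$, a fixed integer $\nu\ge2$ and large $n$,*
$$\begin{aligned}E[AW'B]_M\le C\Bigl\{&M'^{\,2/\nu}\kappa\bigl(\kappa+[A]_{M'}+[B]_{M'}\bigr)\\&+M'\kappa^{1-\nu}\bigl(\operatorname{tr}A^{2\nu}+\operatorname{tr}B^{2\nu}\bigr)^{1/2}+\frac{M^3}{M'}\bigl(\|R_A\|_3^3+\|R_B\|_3^3\bigr)\Bigr\},\end{aligned}$$
*where $C$ depends only on $D$ and $\nu$.*

*Proof.* Let $x,y$ range over the vectors in the definition of $[\cdot]_M$, and put $u=Ax$, $w=By$. We must bound $E\sup\langle u,W'w\rangle$. Let $\varphi$ clip each coordinate to $[-M',M']$.

*Clipping.* Put $\bar u=\varphi(u)$ and $\bar w=\varphi(w)$. We have $|u_i|\le MR_A(i)$ and $|u_i-\bar u_i|\le u_i^2/M'$, and likewise for $w$. Hence
$$|u_iw_j-\bar u_i\bar w_j|\le\frac{M^3}{M'}\bigl(R_A(i)^3+R_B(j)^3\bigr).$$
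By (6), replacing $u,w$ by $\bar u,\bar w$ costs at most the third term of the assertion.

Moreover $\|\bar u\|_2\le1+[A]_{M'}$. Indeed, if $\|\bar u\|_2\ge1$, then $\|\bar u\|_2^2\le\langle\bar u,Ax\rangle\le\|\bar u\|_2[A]_{M'}$. Similarly $\|\bar w\|_2\le1+[B]_{M'}$.

*Removing small eigenvalues.* Let $A_*,B_*$ be the parts of $A,B$ belonging to eigenvalues of modulus greater than $\kappa$. Put $\tilde u=\varphi(A_*x)$ and $\tilde w=\varphi(B_*y)$. Since $\varphi$ is a contraction, $\bar u-\tilde u$ and $\bar w-\tilde w$ have $\|\cdot\|_2$-norm at most $\kappa$. Their entries are bounded by $2M'$. Therefore
$$\begin{aligned}\langle\bar u,W'\bar w\rangle-\langle\tilde u,W'\tilde w\rangle&=\langle\bar u-\tilde u,W'\bar w\rangle+\langle\tilde u,W'(\bar w-\tilde w)\rangle\\&\le\kappa\bigl(2+\kappa+[A]_{M'}+[B]_{M'}\bigr)[W']_{2M'}.\end{aligned}$$
By (8) and part 1 of lemma 2.3, $E[W']_{2M'}\le CM'^{\,2/\nu}$. This gives the first term.

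*The large eigenvalues.* Split $\langle\tilde u,W'\tilde w\rangle$ into its sums over $i<j$ and $i>j$, which are treated alike. Below, sums run over the retained pairs with $i<j$, and $\zeta_{ij}$ are independent random signs. By symmetrization (A1), the expected supremum is at most
$$\frac2N\,E\sup_{x,y}\sum\zeta_{ij}X_{ij}\tilde u_i\tilde w_j.$$
Write $4\tilde u_i\tilde w_j=(\tilde u_i+\tilde w_j)^2-(\tilde u_i-\tilde w_j)^2$. The square is $4M'$-Lipschitz on $[-2M',2M']$. Conditionally on $X$, apply the contraction principle (A1) first to the square and then to $\varphi$. The last display is then at most
$$\frac{4M'}N\Bigl(E\sup_x\sum\zeta_{ij}X_{ij}(A_*x)_i+E\sup_y\sum\zeta_{ij}X_{ij}(B_*y)_j\Bigr).$$
The variables $\omega_i=\sum_{j>i}\zeta_{ij}X_{ij}$ are independent and centred, with variance at most $D$. Thus
$$E\sup_x\langle\omega,A_*x\rangle\le E\|A_*\omega\|_2\le(D\operatorname{tr}A_*^2)^{1/2}\le\kappa^{1-\nu}(D\operatorname{tr}A^{2\nu})^{1/2}.$$
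The same argument applies to $B_*$, and this gives the second term. ∎

**Proposition 2.5.** *For every $\eta>0$ there is a $C$, depending only on $D$ and $\eta$, such that for all large $n$ and all $\ell\ge1$,*
$$E[T_\ell]_1\le Ce^{\eta\ell}D^{\ell/2}.$$

*Proof.* Put $S_\ell=D^{-\ell/2}T_\ell$. Call $\gamma>0$ *admissible* if for every $K>0$ there are $C,c>0$ such that, for large $n$,
$$E[S_\ell]_{e^{K\ell}}\le Ce^{\gamma\ell}\qquad(1\le\ell\le c\log N).$$
By (8) with $\nu\ge4K$ and part 1 of lemma 2.3, $\gamma=1+\log(2D)$ is admissible. We show that if $\gamma$ is admissible, so is $3\gamma/4$.

Fix $K$ and put $M=e^{K\ell}$. We may assume $\ell\ge3$. Write $\ell=\ell_1+1+\ell_2$ with $\ell/4\le\ell_1,\ell_2\le\ell/2$.

Select each pair of vertices with probability $1/\ell$, independently of other pairs and of $X$. Let $W'$ be the restriction of $W$ to selected pairs. Let $A$ and $B$ be $S_{\ell_1}$ and $S_{\ell_2}$ with all paths through a selected pair omitted.

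A term of $AW'B$ consists of a path, a selected pair and a second path. Write $AW'B=\Lambda+\Lambda'$, where $\Lambda$ collects the terms whose two paths are vertex-disjoint. These terms are the paths of length $\ell$ in which edge number $\ell_1+1$, and no other, is selected. The average of $\Lambda$ over the selection is therefore $\ell^{-1}(1-1/\ell)^{\ell-1}D^{1/2}S_\ell$. By Jensen's inequality,
$$E[S_\ell]_M\le e\ell\,\bigl(E[AW'B]_M+E[\Lambda']_M\bigr). \tag{9}$$

In a term of $\Lambda'$, the two paths meet and the selected pair lies on neither. The union is connected and contains a cycle, so $\chi(U)\le0$. By lemma 2.2,
$$E[\Lambda']_M\le M^2N^{-1}(2D)^\ell e^{C\sqrt\ell}.$$
This is at most one for $\ell\le c\log N$, if $c$ is small.

Next, condition on the selection and on the $X_e$ with $e$ not selected. This fixes $A$ and $B$ and leaves the entries of $W'$ independent and centred. Apply lemma 2.4 with
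$$K'=3K+3\log(2D),\qquad M'=e^{K'\ell},\qquad\kappa=e^{\gamma\ell/10},\qquad\nu\ge1+20K'/\gamma.$$
These choices give $M'^{\,2/\nu}\le\kappa$, $M'\kappa^{1-\nu}\le1$ and $M^3/M'=(2D)^{-3\ell}$.

Under this conditioning, $A$ and $B$ are the conditional expectations of $S_{\ell_1}$ and $S_{\ell_2}$. By Jensen's inequality and lemma 2.3, the second and third terms in lemma 2.4 have expectation at most $e^{C\sqrt\ell}$. Since $M'\le e^{4K'\ell_i}$, admissibility of $\gamma$ gives $E[A]_{M'}+E[B]_{M'}\le Ce^{\gamma\ell/2}$, after decreasing $c$. Hence (9) yields
$$E[S_\ell]_M\le C\ell\bigl(e^{7\gamma\ell/10}+e^{C\sqrt\ell}\bigr)\le Ce^{3\gamma\ell/4}.$$

By iteration, every $\eta>0$ is admissible. Since $[\cdot]_1\le[\cdot]_M$, the assertion follows for $\ell\le c\log N$, for some $c>0$. Longer paths are covered by part 3 of lemma 2.3, because $[\cdot]_1\le\|\cdot\|_{\rm op}$. ∎

## 3 Asymptotic normality of the posterior

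In this section $\lambda<1$. Since also $|\epsilon|<1$, we can fix $D>\max(d,1)$ and $\eta>0$ such that $|\epsilon_n|\sqrt D\le e^{-3\eta}$ for large $n$. Proposition 2.5 gives
$$E\,|\epsilon_n|^\ell[T_\ell]_1\le Ce^{-2\eta\ell},\qquad\text{and hence}\qquad E[G]_1\le C. \tag{10}$$

### 3.1 Independent labels

Let $\mathbb P'$ be the joint law of $\sigma$, uniform on $\{\pm1\}^N$, and $X\sim P_\sigma$. By (4), the density of $X$ with respect to $Q$ is
$$L=\sum_{j\ge0}\epsilon_n^jY_j,\qquad Y_j=\sum_{|\Gamma|=j,\ \partial\Gamma=\emptyset}W^\Gamma.$$
Orthogonality and (7) give $EY_j^2\le Ce^{\eta j}D^j$, so $EL^2$ is bounded. The law of $X$ under $\mathbb P'$ is therefore contiguous with respect to $Q$. Also $1/L$ is tight under $\mathbb P'$, because $\mathbb P'(L\le t)\le t$.

**Proposition 3.1.** *Assume (1) and $\lambda<1$. For every $r\ge1$, in $\mathbb P'$-probability,*
$$\sup_{x\in[-1,1]^N}\Bigl|\mathbb E'\bigl[\xi_x(\sigma)^{2r}\,\big|\,X\bigr]-(2r-1)!!\,g(x,x)^r\Bigr|\to0.$$

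*Proof.* Let $\mathsf e_{2r}$ be the elementary symmetric polynomial of degree $2r$ in the variables $x_i\sigma_i/\sqrt N$. We first show that, uniformly in $x$,
$$\mathbb E'[\mathsf e_{2r}|X]=\frac1{r!}\Bigl(\frac{g(x,x)-\|x\|_2^2}2\Bigr)^r+o_{\mathbb P'}(1). \tag{11}$$

By (4), $L\,\mathbb E'[\mathsf e_{2r}|X]=\sum_m\epsilon_n^mF_m(x)$, where
$$F_m(x)=N^{-r}\sum_{|\Gamma|=m,\ |\partial\Gamma|=2r}W^\Gamma x^{\partial\Gamma}.$$
Put $t_\ell=\frac12\langle x,T_\ell x\rangle$. This is $N^{-1}$ times the sum of $W^\Gamma x^{\partial\Gamma}$ over unoriented paths of length $\ell$. The main term in (11), multiplied by $L$, equals $\sum_m\epsilon_n^m\tilde F_m(x)$, where
$$\tilde F_m(x)=\frac1{r!}\sum_{\ell_1+\dots+\ell_r+j=m}t_{\ell_1}\cdots t_{\ell_r}Y_j\qquad(\ell_i\ge1,\ j\ge0).$$
Let $c=1/(2\log(2D))$. We compare the two series below and above $m=c\log N$.

*Small $m$.* The terms that consist of $r$ paths and a graph with even degrees, all vertex-disjoint, are the same in $F_m$ and $\tilde F_m$. In every other term, the union has at most $r-1$ tree components.

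To see this for $F_m$, note that a tree has at least two odd vertices, with equality only for a path. For $\tilde F_m$, note that a tree component contains one of the paths and cannot meet the even graph. So $r$ tree components would force vertex-disjointness.

Lemma 2.2 and (6) now give
$$E\sup_x|F_m-\tilde F_m|\le(2D)^me^{C\sqrt m}/N.$$
The sum of these bounds over $m\le c\log N$ tends to zero.

*Large $m$.* Every component of a graph has an even number of odd vertices. So every $\Gamma$ in $F_m$ is split by at least one pair $(I,J)$. Let $c_\Gamma$ be the reciprocal of the number of such ordered pairs, and let $H$ be the resulting split matrix. Then
$$|F_m(x)|=N^{-r}\Bigl|\sum_{I,J}x^IH(I,J)x^J\Bigr|\le\|H\|_{\rm op}.$$
By part 3 of lemma 2.3, $\sum_{m>c\log N}|\epsilon_n|^mE\sup_x|F_m|\to0$.

The corresponding tail for $\tilde F_m$ is at most
$$N^{-c\eta}\Bigl(\sum_{\ell\ge1}e^{\eta\ell}|\epsilon_n|^\ell[T_\ell]_1\Bigr)^r\sum_{j\ge0}e^{\eta j}|\epsilon_n|^j|Y_j|.$$
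Both series have bounded expectation, so this tends to zero in $Q$-probability. Contiguity and tightness of $1/L$ now prove (11).

*Passing to moments.* The first two power sums of the $x_i\sigma_i/\sqrt N$ are $\xi=\xi_x(\sigma)$ and $\|x\|_2^2$. All higher power sums have modulus at most $N^{-1/2}$. By Newton's identities,
$$\mathsf e_{2r}=h_{2r}(\xi)+O\bigl(N^{-1/2}(1+\xi^{2r-2})\bigr),$$
where $h_{2r}(\xi)$ is the coefficient of $z^{2r}$ in $\exp(z\xi-z^2\|x\|_2^2/2)$.

This is an even polynomial with bounded coefficients and leading coefficient $1/(2r)!$. Replacing each $\xi^{2j}$ in it by $(2j-1)!!\,g(x,x)^j$ produces exactly the main term in (11). The assertion follows by induction on $r$. ∎

### 3.2 Exact bi-sections

We pass to $\Sigma_n$ by conditioning on a small imbalance and then correcting it. The correction is controlled by a standard chi-square bound for mixtures; see Gangrade et al. (2019) for a related use in block models.

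**Theorem 3.2.** *Assume (1) and $\lambda<1$. For any $\theta_0=\theta_{0,n}$, in $P_{\theta_0}$-probability,*
$$\sup_{x\in[-1,1]^N}d_{BL}\Bigl(\Pi(\xi_x\in\cdot\,|X),\ \mathcal N\bigl(0,V(x)_+\bigr)\Bigr)\to0.$$
*Moreover, the law of $X$ under $\mathbb P$ is contiguous with respect to $Q$.*

*Proof.* For $0<\delta<1$, let $\mathbb P_\delta$ be $\mathbb P'$ conditioned on $|\xi_{\mathbf1}(\sigma)|\le\delta$. The probability of this condition has a positive limit.

*Correcting the imbalance.* Obtain $\theta\in\Sigma_n$ from $\sigma$ by flipping a uniformly chosen set $S$ of $s=|\sum_i\sigma_i|/2$ majority labels. Then $s\le\delta\sqrt N/2$, so $|\xi_x(\theta)-\xi_x(\sigma)|\le\delta$ for all $x\in[-1,1]^N$. Given $\sum_i\sigma_i$, the vector $\theta$ is uniform on $\Sigma_n$, and $S$ is a uniform $s$-subset of one of its communities.

Given $\theta$ and $\sum_i\sigma_i$, the law of $X$ is thus a mixture over $S$. We bound the second moment of its density with respect to $P_\theta$, using independent copies $S,S'$. Only pairs with exactly one end in $S$ and exactly one end in $S'$ contribute. There are at most $N|S\cap S'|+s^2$ of them, and by (1) each contributes a factor at most $1+C/N$.

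The second moment is therefore at most the mean of $\exp(C|S\cap S'|+Cs^2/N)$, which is at most
$$e^{Cs^2/N}\bigl(1+(e^C-1)s/n\bigr)^s\le1+C'\delta^2.$$
Consequently, the laws of $(\theta,X)$ under $\mathbb P_\delta$ and $\mathbb P$ are within $C\delta$ in total variation. Since $\delta$ is arbitrary, the contiguity assertion follows from that for $\mathbb P'$.

*Conditioning the Gaussian limit.* Choose $x$ and a 1-Lipschitz $f$ with $|f|\le1$, both depending on $X$, that attain the supremum in the theorem to within $1/n$. Let $Z_1,Z_2$ be independent standard normal variables, with expectation $\mathsf E$. We claim that, in $\mathbb P'$-probability,
$$\mathbb E'\bigl[f(\xi_x)1_{|\xi_{\mathbf1}|\le\delta}\,\big|\,X\bigr]-\mathsf E\Bigl[f\bigl(g(x,\mathbf1)Z_1+V(x)_+^{1/2}Z_2\bigr)1_{|Z_1|\le\delta}\Bigr]\to0. \tag{12}$$

By orthogonality, $E(g(\mathbf1,\mathbf1)-1)^2\le2N^{-1}\sum_{\ell\ge1}(\epsilon_n^2D)^\ell\to0$. So there are events of $\mathbb P'$-probability arbitrarily close to one on which $[G]_1$ is bounded, $g(\mathbf1,\mathbf1)\to1$, and the errors in proposition 3.1 tend to zero for every $r$.

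Along any sequence of graphs in these events, pass to a subsequence on which $g(x,x)$ and $g(x,\mathbf1)$ converge and $f$ converges locally uniformly. Apply proposition 3.1 to linear combinations of $x$ and $\mathbf1$; odd moments vanish by symmetry. By the method of moments and the Cramér–Wold device, $(\xi_x,\xi_{\mathbf1})$ has a centred Gaussian limit with the limiting covariance given by $g$. This proves (12).

The coupling and (12) show that the $\mathbb P$-expectation of the supremum is at most
$$\begin{aligned}&\mathbb E_\delta\bigl[f(\xi_x(\sigma))-\mathsf Ef(V(x)_+^{1/2}Z_2)\bigr]+C\delta+o(1)\\&\qquad\le\mathbb E'\min\bigl(2,\delta[G]_1\bigr)+C\delta+o(1).\end{aligned}$$
Let $n\to\infty$ and then $\delta\to0$, using tightness of $[G]_1$. The supremum is invariant under relabelling, so it also tends to zero under $P_{\theta_0}$. ∎

## 4 Radius and diameter of confidence sets

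### 4.1 The minimax radius

By (3) and theorem 3.2, the best centre for a ball is asymptotically one with the largest variance $V(x)$. We first show that this largest variance is asymptotically non-random.

**Lemma 4.1.** *Assume (1) and $\lambda<1$. In $P_{\theta_0}$-probability, $V^*-v_n\to0$ and $V(\theta_0)\to1/(1-\lambda)$. The sequence $v_n$ satisfies the bounds in (2).*

*Proof.* By (10), $V^*$ is tight under $Q$, so $v_n$ is bounded. Let $g_h$ be $g$ with the series truncated at length $h$, and put
$$V_h(x)=g_h(x,x)-\min\bigl(g_h(x,\mathbf1)^2,h\bigr).$$
If $h=h_n\to\infty$, then $\max_x|V-V_h|\to0$ in probability. This holds under $Q$ by (10), and under $\mathbb P$ by contiguity.

For $x,y\in[-1,1]^N$, changing $X_{ij}$ changes $\langle x,T_\ell y\rangle$ by at most
$$\frac2N\sum_{\ell_1+\ell_2=\ell-1}R_{\ell_1}(i)R_{\ell_2}(j).$$
Here $R_0=1$ and paths through the pair $ij$ are omitted, so the bound is independent of $X_{ij}$. For fixed $\ell$, its second moment is $O(N^{-2})$ by part 1 of lemma 2.3. That part also holds under $P_{\theta_0}$, with a larger $D$.

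Resampling $X_{ij}$ changes it with probability $O(1/N)$. By the Efron–Stein inequality (A2), $\max_xV_h(x)$ has variance $O(1/N)$ for fixed $h$. Letting $h_n\to\infty$ slowly gives $V^*-v_n\to0$ under $Q$, hence under $\mathbb P$ and $P_{\theta_0}$.

Under $P_{\theta_0}$, $W_{ij}$ has mean $\frac12(p_n-q_n)\theta_{0,i}\theta_{0,j}$. So the mean of $\epsilon_n^\ell\langle\theta_0,T_\ell\theta_0\rangle$ tends to $\epsilon^\ell(a-b)^\ell=\lambda^\ell$, and $\langle\theta_0,T_\ell\mathbf1\rangle$ has mean zero. Both have variance $O(1/N)$, as above. Hence $V(\theta_0)\to\sum_\ell\lambda^\ell$. Finally, $V^*\ge V(\theta_0)$. ∎

Let $\Psi(t)=\Pr(|Z|\ge t)$ for standard normal $Z$, so that $\Psi(z_\alpha)=1-\alpha$.

**Theorem 4.2.** *Assume (1) and $\lambda<1$, and let $0<\alpha<1$.*

1. *Uniformly over $t\ge0$ and all, possibly randomized, data-dependent sets $\mathcal C_n$,*
$$\min_\theta P_\theta\Bigl(\theta\in\mathcal C_n,\ \operatorname{rad}(\mathcal C_n)\le n/2-t\sqrt{n/8}\Bigr)\le\Psi\bigl(t/\sqrt{v_n}\bigr)+o(1).$$
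2. *This bound is attained by the ball of radius $n/2-t\sqrt{n/8}$ around a uniformly chosen maximizer of $V$ on $\Sigma_n$. Consequently,*
$$k_n^*(\alpha)=n/2-\bigl(z_\alpha+o(1)\bigr)\sqrt{nv_n/8}.$$
3. *A credible ball of level $1-\alpha$ and smallest radius, chosen uniformly among ties, has coverage at least $1-\alpha$ for every $\theta_0$. Its radius is $k_n^*(\alpha)+o_{P_{\theta_0}}(\sqrt n)$.*

*Proof.* Approximate the indicator of $\{|\xi|\ge t\}$ from above and below by Lipschitz functions. Theorem 3.2 and lemma 4.1 then give
$$\sup_{t\ge0}\Bigl|\max_{x\in\Sigma_n}\Pi(|\xi_x|\ge t\,|X)-\Psi\bigl(t/\sqrt{v_n}\bigr)\Bigr|\to0 \tag{13}$$
in probability. The same holds with the maximum replaced by the value at any maximizer of $V$.

The minimum in part 1 is at most the corresponding $\mathbb P$-probability. By (3), a set of the stated radius lies in $\{|\xi_x|\ge t\}$ for some $x$. Conditioning on $X$ and using (13) proves part 1.

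The balls in parts 2 and 3 are equivariant under relabelling of the vertices. By the classical invariance argument, their coverage does not depend on $\theta_0$, so it equals their expected posterior mass. Both parts now follow from (13), since $\Psi$ is continuous and strictly decreasing. ∎

Without data, $\xi_x(\theta)$ is asymptotically standard normal for every $x\in\Sigma_n$. Observing the graph therefore multiplies the gap between the radius and $n/2$ by the bounded factor $\sqrt{v_n}$. For confidence levels tending to one, the gap is of smaller order.

**Corollary 4.3.** *Assume (1) and $\lambda<1$, and let $\mathcal C_n$ be asymptotically consistent. Then $\operatorname{rad}(\mathcal C_n)=n/2-o_{\mathbb P}(\sqrt n)$, and every ball containing $\mathcal C_n$ contains a fraction $1-o_{\mathbb P}(1)$ of $\Theta_n$.*

*Proof.* Fix $t>0$. If $\operatorname{rad}(\mathcal C_n)\le n/2-t\sqrt{n/8}$, then by (13) the complement of $\mathcal C_n$ has posterior mass at least $1-\Psi(t/\sqrt{v_n})-o_{\mathbb P}(1)$. Since $v_n$ is bounded, $1-\Psi(t/\sqrt{v_n})$ stays away from zero. The expected posterior mass of the complement tends to zero, so the event has vanishing probability. The second assertion follows from (3) and the central limit theorem for the hypergeometric distribution. ∎

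For weak signals, $v_n$ is determined by extremal bi-sections. Let $\mu_n=E\max_{x\in\Sigma_n}\pm\langle x,Wx\rangle$, with the plus sign if $a\ge b$ and the minus sign otherwise.

**Corollary 4.4.** *Assume (1). There is a $C$ depending only on $d$ such that, if $|\epsilon|\le1/C$,*
$$\limsup_n\bigl|v_n-1-|\epsilon|\mu_n\bigr|\le C\epsilon^2.$$
*In particular $v_n\to1$ if $a=b$. Furthermore, $(v_n-1)/\sqrt\lambda\to2\mathsf P_*$ as $n\to\infty$, then $\epsilon\to0$, and then $d\to\infty$, in the sense of upper and lower limits. Here $\mathsf P_*\approx0.7632$ is the Parisi constant.*

*Proof.* For $x\in\Sigma_n$ we have $\langle x,\mathbf1\rangle=0$, so
$$|V(x)-1-\epsilon_n\langle x,Wx\rangle|\le\sum_{\ell\ge2}|\epsilon_n|^\ell[T_\ell]_1+\Bigl(\sum_{\ell\ge1}|\epsilon_n|^\ell[T_\ell]_1\Bigr)^2.$$
By proposition 2.5 and Markov's inequality, this is at most $C\epsilon_n^2$ with $Q$-probability at least $3/4$. The maximum defining $\mu_n$ has variance $O(1/N)$ by (A2). This proves the first assertion.

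If $X$ has $|X|$ edges, of which $x$ cuts $\operatorname{cut}(x)$, then $\langle x,Wx\rangle=(2|X|-4\operatorname{cut}(x))/N+\bar p$. By (A4), $\mu_n=2\mathsf P_*\sqrt d+o(\sqrt d)$ as $n\to\infty$ and then $d\to\infty$. ∎

By lemma 4.1, a posterior draw used as the centre gives variance $1/(1-\lambda)=1+O(\epsilon^2)$. For large $d$ and small $\epsilon\ne0$, it is therefore strictly worse than the optimal centre.

### 4.2 The diameter

The diameter is degenerate over a larger range of parameters. The reason is that isolated vertices leave enough freedom to cancel a small overlap exactly.

**Theorem 4.5.** *Assume (1) and $\lambda<1+e^{-2d}/24$. For any data-dependent sets $\mathcal C_n$,*
$$\mathbb P\bigl(\theta\in\mathcal C_n,\ \operatorname{diam}(\mathcal C_n)<\lfloor n/2\rfloor\bigr)\to0.$$

*Proof.* Put $\delta=e^{-d}/2$, so that $\lambda<1+\delta^2/6$. Let $\theta,\theta'$ be independent posterior draws and let $u=\langle\theta,\theta'\rangle$. We first show that $|u|\le\delta$ with high probability.

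For a fixed pair with overlap $u$, (4) gives $EL_\theta L_{\theta'}\le\exp((\lambda+o(1))Nu^2/2)$. The fraction of pairs in $\Sigma_n^2$ with this overlap is
$$\binom n{n(1+u)/2}^2\Big/\binom{2n}n\le(N+1)\exp\bigl(-N(u^2/2+u^4/12)\bigr).$$
The average of $EL_\theta L_{\theta'}1_{|u|>\delta}$ over all pairs is therefore exponentially small. The denominator of the posterior, namely the average of the $L_\theta$, is below $1/N$ with $\mathbb P$-probability at most $1/N$. This proves the claim.

Let $J$ be the set of isolated vertices. Each community contains $(e^{-d}+o_{\mathbb P}(1))n$ of them, so $|J|=(2\delta+o_{\mathbb P}(1))N$. The posterior weight of an element of $\Sigma_n$ depends only on the number of edges it cuts. Given $X$ and the labels outside $J$, the set $\{i\in J:\theta_i=1\}$ is thus uniform among the subsets of $J$ of a prescribed size.

In particular, the overlap of the two draws on $J$ is $o_{\mathbb P}(N)$. With high probability, they therefore satisfy
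$$\Bigl|\sum_{i\notin J}\theta_i\Bigr|+\Bigl|\sum_{i\notin J}\theta'_i\Bigr|=o(N),\qquad\Bigl|\sum_{i\notin J}\theta_i\theta_i'\Bigr|\le\tfrac12|J|+o(N). \tag{14}$$

Fix $\beta>0$ and suppose that $\Pi(\mathcal C_n|X)\ge\beta$. Call a labelling outside $J$ *good* if it gives $\mathcal C_n$ conditional posterior mass at least $\beta/2$. Good labellings have posterior mass at least $\beta/2$. So, outside a set of graphs of vanishing probability, there are two good labellings that satisfy (14).

Their completions to elements of $\mathcal C_n$ correspond to two families of subsets of $J$, each of size $2^{|J|-o(N)}$. Let $l_0$ be the number of vertices outside $J$ at which both labellings equal $1$. By (14),
$$l:=\lfloor n/2\rfloor-l_0=\tfrac14\Bigl(|J|-\sum_{i\notin J}\theta_i\theta'_i\Bigr)+o(N)$$
lies between $|J|/10$ and $2|J|/5$.

By the Frankl–Rödl theorem (A3), some member of the first family meets some member of the second in exactly $l$ points. The corresponding elements of $\mathcal C_n$ have positive communities that meet in exactly $\lfloor n/2\rfloor$ vertices, so their distance is $\lfloor n/2\rfloor$. The probability in the theorem is therefore at most $\beta+o(1)$, and $\beta$ is arbitrary. ∎

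## 5 Conclusions and discussion

With bounded degrees and $\lambda<1$, enlarged credible sets that are asymptotically consistent have maximal diameter and fit only in balls that contain almost every assignment. Corollary 4.3 and theorem 4.5 show that no other construction improves on this, even when $p_n$ and $q_n$ are known. These statements are made under $\mathbb P$. For procedures that are equivariant under relabelling, they hold at every $\theta_0$. At a fixed confidence level the data do reduce the radius if $a\neq b$, and theorem 4.2 gives the exact amount at order $\sqrt n$.

The lower bounds concern radius and diameter, not cardinality. If $a\ne b$, the bi-sections that cut $n^2q_n\pm n^{2/3}$ edges form a consistent confidence set containing a vanishing fraction of $\Theta_n$. When $\lambda<1$, such a set excludes almost all assignments without confining the truth to a smaller ball.

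Several questions remain. We have not shown that $v_n$ converges, nor found its exact rate of divergence as $\lambda\uparrow1$. The radius at $\lambda=1$ and models with growing degrees are not treated. Finally, maximizing $V$ reduces for weak signals to the minimum or maximum bi-section problem, and we make no claim that an optimal centre can be computed efficiently.

## A Conventions and quoted results

Constants $C$ may change from line to line. They depend on fixed parameters, but not on $n$, $m$ or $\ell$. We write $u_+=\max(u,0)$. The distance $d_{BL}$ is the largest difference of integrals of a 1-Lipschitz function bounded by one. One sequence of laws is contiguous with respect to another if events of vanishing probability under the second have vanishing probability under the first.

**(A1) Symmetrization and contraction** (Boucheron, Lugosi and Massart, 2013, section 11.3). Let $X_e$ be finitely many independent bounded variables, $\zeta_e$ independent random signs, and $\mathcal T$ a bounded set of vectors. Then
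$$E\sup_{t\in\mathcal T}\sum_e(X_e-EX_e)t_e\le2E\sup_{t\in\mathcal T}\sum_e\zeta_eX_et_e.$$
If $\phi$ is $K$-Lipschitz and $\phi(0)=0$, then $E\sup_t\sum_e\zeta_e\phi(t_e)\le KE\sup_t\sum_e\zeta_et_e$.

**(A2) Efron–Stein inequality** (same source, theorem 3.1). If $F$ is a function of independent variables and $F^{(e)}$ results from resampling variable $e$, then $\operatorname{Var}F\le\frac12\sum_eE(F-F^{(e)})^2$.

**(A3) Forbidden intersections** (Frankl and Rödl, 1987, theorem 1.4). For $0<\tau<1/4$ there is a $c>0$ with the following property. Let $l$ be an integer with $\tau m\le l\le(1/2-\tau)m$. If $\mathcal F,\mathcal G$ are families of subsets of an $m$-element set, and $|F\cap G|\ne l$ for all $F\in\mathcal F$ and $G\in\mathcal G$, then $|\mathcal F||\mathcal G|\le(4-c)^m$.

**(A4) Extremal bi-sections** (Dembo, Montanari and Sen, 2017, theorem 1.2 and remark 1.3). With high probability as $N\to\infty$, the minimum and maximum bi-sections of an Erdős–Rényi graph with $N$ vertices and mean degree $d$ cut $N(d/4\mp\mathsf P_*\sqrt{d/4}+o(\sqrt d))$ edges. The error term refers to $d\to\infty$.
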